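\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The sharp order of gradient explosion]
{The sharp order of gradient explosion for weight-tied selection dynamics
with nearly symmetric dissipative kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Liu--Markowich model $f_t=\sigma(a-Bf)$ of deep residual
networks. The activation is non-decreasing with Lipschitz constant $L$. The
weight operator $B$ does not depend on the depth, and its numerical range lies
in the sector $|\im z|\le\kappa\re z$, where $0<\kappa\le1/2$. We prove that,
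for every width and bias, the Lipschitz constant of the forward map grows with
depth at an exponential rate of at most $CL\|B\|\kappa^2/\log^2(1/\kappa)$.
This improves on the circle criterion by the squared logarithm. We then construct
networks of finite width which attain this rate up to an absolute constant,
for every such activation with $\inf\sigma'=0$. For the ReLU they can be chosen
without bias and such that all their trajectories converge exponentially.
\end{abstract}
\maketitle

\section{Introduction}
Deep networks are trained by propagating derivatives through many layers, and
training breaks down when these derivatives grow exponentially with the depth.
It is therefore important to know which restrictions on the weights limit such
growth, and by how much.

Liu and Markowich \cite{LM} let both the width and the depth of a residual
network tend to infinity. For weights which are the same in every layer their
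model reads
\begin{equation}\label{main}
f_t=\sigma(a-Bf),\qquad (Bf)(y)=\int_Yb(y,z)f(z)\,dz,
\end{equation}
where $t$ is the depth and $y\in Y$ labels the neurons. They showed that two
solutions separate at most exponentially \cite[Theorem 3.1]{LM}. Gronwall's
inequality gives the rate $L\|B\|$, where $L$ is the Lipschitz constant of
$\sigma$. In the autonomous case, under the dissipativity condition
$B_s:=\frac12(B+B^\top)\ge0$, they obtained much better estimates for a single
solution \cite[Theorem 3.2, Proposition 3.5]{LM}. They also proposed to judge
the local conditioning by freezing the coefficients of the linearized equation
\cite[Section 3.5]{LM}.

We ask how far dissipativity lowers the rate at which two solutions separate.
The frozen problems suggest the rate zero. This is correct for symmetric $B$,
and we determine what happens when the symmetry is slightly broken.

\subsection{Nearly symmetric weights}
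For $B_s\ge0$, the \emph{asymmetry} $\kappa(B)\in[0,\infty]$ is the infimum of
all $\kappa\ge 0$ such that
$$
|\im(Bg,g)|\le\kappa\re(Bg,g)\qquad\text{for all complex }g\in L^2(Y).
$$
It vanishes exactly when $B=B^\top$. We set
$$
\Gamma(\kappa)=\frac{\kappa^2}{\log^2(1/\kappa)},\qquad 0<\kappa\le\tfrac12 .
$$
Let $\sigma$ be non-decreasing with $\inf\sigma'=0$, as are the ReLU, ELU,
sigmoid, $\tanh$ and $\arctan$. We prove that the worst rate among all networks
with $\kappa(B)\le\kappa$, measured in units of $L\|B\|$, lies between
$c\,\Gamma(\kappa)$ and $C\,\Gamma(\kappa)$, with absolute constants $c,C>0$.

The logarithm appears because the activation acts on each neuron separately.
Informally, the small skew part of $B$ can only sustain a slow oscillation. To
keep the dissipation low, the neurons must pass this oscillation up through
$n\approx\log(1/\kappa)$ octaves of frequency. Each octave may leak a fraction
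of order $1/n$, at a price of order $n$, and so the total price is $n^2$. Our
example builds such a cascade, and our upper bound shows that the price cannot
be avoided.

\subsection{Organization}
Section 2 fixes the setting and states the two main theorems. The upper bound is
proved in Section 3. In Section 4 we construct a growing solution of the
linearized problem, and in Section 5 we realize it by actual networks.
Section 6 draws the consequences for back propagation.

\subsection{Related work}
Stability of residual architectures is often assessed through the eigenvalues of
the Jacobian, following Haber and Ruthotto \cite{HR}. For symmetric weights,
contraction estimates which hold along every trajectory were obtained by
Kozachkov, Ennis and Slotine \cite{KES} and by Centorrino et al.\ \cite{CG}. They
give the rate zero at $\kappa=0$. Lyapunov exponents of networks with random
weights are studied, e.g., in \cite{Bo,Cl}. Here we are concerned with the worst
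case.

For $\kappa>0$, the best width-independent bound that we know of comes from the
circle criterion \cite{Za} and equals $\frac14L\|B\|\kappa^2$; see
Remark \ref{circle}. The multipliers of Zames and Falb \cite{ZF} improve on the
circle criterion for a single trajectory, but they do not in general apply to the
difference of two trajectories \cite{KS,FS}. We are not aware of an earlier lower
bound for the rate in terms of $\kappa$.

Our upper bound is an integral quadratic constraint argument in the spirit of
Megretski and Rantzer \cite{MR}. The constraint is proved by adapting the
classical estimate of the Marcinkiewicz integral \cite[Chapter I]{St}. For the
lower bound we choose periodic signals first and fit the system to them, an idea
also used for counterexamples to the Kalman conjecture \cite{SC}. The accounting
of power among harmonics is borrowed from the theory of frequency converters
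\cite{MRo}.

\section{Mathematical formulation}
Throughout, $c$ and $C$ denote positive absolute constants which may change from
line to line. Complex inner products are linear in the first argument.

\subsection{The forward problem}
We work under the following hypothesis.

\smallskip
\noindent{\bf Assumption 1.} $Y$ is a domain of finite measure, and
\begin{itemize}
\item $\sigma$ is non-decreasing, with least Lipschitz constant $L\in(0,\infty)$;
\item $a\in L^1_{\rm loc}([0,\infty);L^2(Y))$;
\item $b\in L^2(Y\times Y)$ does not depend on $t$, and $B_s\ge0$.
\end{itemize}
\smallskip

By \cite[Theorem 3.1]{LM}, \eqref{main} has a unique solution for each input
$f_I\in L^2(Y)$. Let $\Lambda(t)$ be the Lipschitz constant of $f_I\mapsto f(t)$
in $L^2(Y)$. The difference $w$ of two solutions satisfies
\begin{equation}\label{lin}
w_t=-d(y,t)\,Bw,\qquad 0\le d\le L,
\end{equation}
where the \emph{gate} $d$ is a difference quotient of $\sigma$. Let $u=a-Bf$. If
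$\sigma$ is differentiable at $u(y,t)$ for almost all $(y,t)$, we call the
solution $f$ \emph{regular}. We then write $M(t,s)$ for the evolution operator of
\eqref{lin} with $d=\sigma'(u)$.

\subsection{Networks of finite width}
Let $Y_1,\dots,Y_N$ be a partition of $Y$, and let $b=B^{ij}/|Y_j|$ on
$Y_i\times Y_j$. For data which are constant on the cells, \eqref{main} is the
system
\begin{equation}\label{ode}
\dot z=\sigma(a(t)-Bz),\qquad z\in\R^N;
\end{equation}
see \cite[Section 2.1]{LM}. The norm and the asymmetry of the operator are those
of the matrix $(|Y_i|^{1/2}B^{ij}|Y_j|^{-1/2})$. The cells have equal measure
unless we say otherwise. Note that $\kappa(\cdot)$ is continuous on the set of
matrices with positive definite symmetric part.

At the initial value of a regular solution of \eqref{ode}, the map
$z(0)\mapsto z(t)$ is differentiable, and its Jacobian is the $N\times N$ matrix
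$M(t,0)$. Indeed, as the perturbation of $z(0)$ tends to zero, the difference
quotients in \eqref{lin} converge boundedly a.e.\ to $\sigma'(u)$, and so the
fundamental matrices converge. (Where the two arguments agree we define the
quotient as $\sigma'(u)$.) In particular $\Lambda(t)\ge\|M(t,0)\|$.

\subsection{Main results}
\begin{thm}\label{upper}
There is an absolute constant $C_*$ with the following property. Let
Assumption 1 hold and let $\kappa(B)\le\kappa$, where $0<\kappa\le\frac12$. Then
every solution of \eqref{lin} satisfies
\begin{equation}\label{ub}
\|w(t)\|\le\Big(1+\sqrt{6\tau}\;e^{C_*\Gamma(\kappa)\tau}\Big)\|w(0)\|,
\qquad \tau=L\|B\|t .
\end{equation}
In particular, the factor in parentheses bounds $\Lambda(t)$.
\end{thm}

\begin{thm}\label{lower}
There is an absolute constant $c_*>0$ with the following property. Let
$0<\kappa\le\frac12$, and let $\sigma$ be as in Assumption 1 with
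$\inf\sigma'=0$, the infimum being taken over the points of differentiability.
Then there is $c_\kappa>0$, depending only on $\kappa$ and $\sigma$, such that:

(i) There are a network \eqref{ode} with $B_s>0$, $\kappa(B)\le\kappa$ and a
piecewise continuous bias, and a regular solution along which
\begin{equation}\label{lb}
\Lambda(t)\ge\|M(t,0)\|\ge c_\kappa\exp\big(c_*\Gamma(\kappa)L\|B\|t\big)
\qquad\text{for all }t\ge0 .
\end{equation}
If $\sigma$ is odd, the bias can be taken periodic.

(ii) If $\sigma\in C^1$ and $\sigma(0)=0<\sigma'(0)$, then for every $T<\infty$
there is such a network with $a=0$ for which \eqref{lb} holds on $[0,T]$. This
network depends on $T$, and its cells may have unequal measure.

(iii) If $\sigma(s)=s^+$, then (i) holds with $a=0$, for all $t\ge0$. Every
solution of this network converges exponentially to a steady state.
\end{thm}

Here $B_s>0$ refers to the space of step functions. The width of the examples
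depends on $\kappa$, and we do not estimate it. Theorem \ref{lower} does not cover
the leaky ReLU.

\begin{rem}
Frozen coefficients do not detect the growth \eqref{lb}. If $dBx=\lambda x$ with
$\lambda\ne0$ and $x\ne0$, then $0<(dBx,Bx)=\lambda(x,Bx)$, so that
$\re\lambda>0$. Hence no frozen problem has an exponentially growing mode.
\end{rem}

\section{Conditioning of the forward problem}
In this section we prove Theorem \ref{upper}. The case $B=0$ is trivial, so after
rescaling \eqref{lin} we may assume $L=\|B\|=1$.

Put $B_a=B-B_s$. By polarization,
$|(B_ag,h)|\le\kappa(B_sg,g)^{1/2}(B_sh,h)^{1/2}$. Therefore
\begin{equation}\label{coco}
\|B_ag\|^2\le\kappa^2(B_sg,g),\qquad \|Bg\|^2\le4(B_sg,g).
\end{equation}

\begin{rem}\label{circle}
The classical bound is obtained as follows. For $v=Bw$ and
$E=(B_sw,w)+\kappa^2\|w\|^2$ we have
$$
\dot E=-2(dv,v)+2(dv,B_aw-\kappa^2w)\le\tfrac12\|B_aw-\kappa^2w\|^2
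\le\tfrac12\kappa^2E,
$$
which gives the rate $\kappa^2/4$. This argument uses only that $0\le d\le I$ as
a symmetric operator, and in that generality it is asymptotically sharp. Indeed,
let $B$ be the rotation of $\R^2$ by $\arctan\kappa$, and let
$d=\frac12(I+S)$, where $S$ is the reflection with $SBw=-w$. Then
$\dot w=\frac12(I-B)w$, and $w$ grows at the rate
$\frac12(1-(1+\kappa^2)^{-1/2})\sim\kappa^2/4$.
\end{rem}

\subsection{An inequality for a single neuron}
Let $\cM$ be the centered Hardy--Littlewood maximal operator on $\R$. We use two
standard facts \cite[Chapters I and III]{St}. First, $\|\cM g\|_2\le C\|g\|_2$.
Second, $\psi*|g|\le\|\psi\|_1\cM g$ whenever $\psi\ge0$ is even and
non-increasing on $(0,\infty)$.

For $H\ge1$ put $\psi_H(h)=\max(|h|,H)^{-2}$, so that $\|\psi_H\|_1=4/H$.

\begin{lem}\label{neuron}
Let $H\ge1$, $\mu\in L^2(\R)$, and $v=v_0+v_1$ with real $v_0,v_1\in H^1(\R)$.
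Then
$$
\iint\psi_H(t-s)|\mu(s)||v(t)|\,ds\,dt\le\frac8H\int|\mu v|
+C\|\mu\|_2\Big(\|v_0'\|_2+H^{-1/2}\|v_1\|_{H^1}\Big).
$$
\end{lem}

\begin{proof}
For $t$ with $v(t)\ne0$, let $t^*$ be a nearest point at which
$|v(t^*)|\le\frac12|v(t)|$. It exists because $v$ is continuous and vanishes at
infinity. If $|s-t|<|t^*-t|$, then $|v(t)|\le2|v(s)|$. These pairs $(s,t)$
contribute at most $\frac8H\int|\mu v|$.

For the remaining $s$ we have $\psi_H(t-s)=\psi_r(t-s)$, where
$r=\max(|t^*-t|,H)$. Hence the integral of $\psi_H(t-s)|\mu(s)|$ over these $s$
is at most $\frac4r\cM\mu(t)$. Define $g\ge0$ by
$g(t)^2=\sup_h\psi_H(h)v_1(t+h)^2$. Then
$$
|v(t)|\le2|v(t)-v(t^*)|\le4r\big(\cM v_0'(t)+g(t)\big).
$$
So the remaining pairs contribute at most $16\int\cM\mu\,(\cM v_0'+g)$. Since
$|\psi_H'|\le2\psi_H$,
$$
g(t)^2\le\int\big|\partial_h\big(\psi_H(h)v_1(t+h)^2\big)\big|\,dh
\le\int\psi_H(h)\big(3v_1^2+v_1'^2\big)(t+h)\,dh .
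$$
Thus $\|g\|_2^2\le\frac{12}H\|v_1\|_{H^1}^2$, and the Cauchy--Schwarz inequality
completes the proof.
\end{proof}

\subsection{The energy balance}
Fix $T>0$ and $0<\gamma\le1$. Let $w$ solve \eqref{lin} with $w_0=w(0)\ne0$.
Extend $w$ from $[0,T]$ to $\R$ by its values at the end points, and set
$$
W=e^{-\gamma|t|}w,\qquad V=BW,\qquad \mu=W_t+\gamma W .
$$
Then $W,V\in H^1(\R;L^2(Y))$. We have $\mu=2\gamma e^{\gamma t}w_0$ for $t<0$ and
$\mu=0$ for $t>T$. On $(0,T)$ we have $\mu=e^{-\gamma t}w_t=-dV$, so that
$\mu^2\le-\mu V$ pointwise.

Let a hat denote the unitary Fourier transform in $t$, and write
$$
(B\hat W(\xi),\hat W(\xi))=\nu(\xi)+i\eta(\xi),\qquad |\eta|\le\kappa\nu .
$$
We shall estimate the finite quantity
$$
Z=\int_0^T\!\!\int_Y|\mu V|\,dy\,dt+\gamma\int\nu\,d\xi+2\|w_0\|^2 .
$$
The half-line $t<0$ contributes $2\gamma\|w_0\|^2$ to $\iint\mu^2$, and at most
$\|w_0\|^2$ to $\iint|\mu V|$. Since $\hat\mu=(\gamma+i\xi)\hat W$ and
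$\nu\le\|\hat W\|^2$, it follows that
\begin{equation}\label{basic}
\int\xi^2\nu\,d\xi\le\iint\mu^2\le Z,\qquad \iint|\mu V|\le Z .
\end{equation}
By Plancherel's theorem, $\iint\mu V=\int(\gamma\nu+\xi\eta)\,d\xi$. As
$\mu V\le0$ for $t>0$, this gives
\begin{equation}\label{energy}
Z\le\kappa\int|\xi|\nu\,d\xi+3\|w_0\|^2 .
\end{equation}

At low frequencies the first bound in \eqref{basic} can be improved.

\begin{lem}\label{low}
There is an absolute constant $A$ such that
$$
P(\ell):=\int_{|\xi|\le e^{-\ell}}\xi^2\nu\,d\xi\le\frac{A^2Z}{\ell^2}
\qquad\text{for all }\ell>0 .
$$
\end{lem}

\begin{proof}
Let $H=e^{4\ell}$ and $k(h)=\operatorname{sign}(h)\int_0^{1/H}se^{-s|h|}ds$. Then
$|k|\le\psi_H$, and
$$
\int k(h)e^{i\xi h}dh=i\xi\,m(\xi),\qquad m(\xi)=\log\big(1+(H\xi)^{-2}\big)\ge0 .
$$
In particular $|\xi|m(\xi)\le4/H$. By Plancherel's theorem,
\begin{align*}
I&:=\int_Y\iint k(t-s)\mu(y,s)V(y,t)\,ds\,dt\,dy\\
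&=\int m\,(\xi^2\nu-\gamma\xi\eta)\,d\xi\ \ge\ 2\ell P(5\ell)-\frac{4Z}H,
\end{align*}
because $m\ge2\ell$ for $|\xi|\le e^{-5\ell}$.

Split $V=V_0+V_1$, where $V_0$ carries the frequencies $|\xi|\le e^{-\ell}$. By
\eqref{coco} and \eqref{basic},
$$
\|\partial_tV_0\|_{L^2(Y\times\R)}^2\le4P(\ell),\qquad
\|V_1\|_{H^1(\R;L^2(Y))}^2\le8e^{2\ell}Z .
$$
Apply Lemma \ref{neuron} for almost every $y$, integrate over $Y$, and use the
Cauchy--Schwarz inequality and \eqref{basic}. This gives
$I\le C\sqrt{ZP(\ell)}+Ce^{-\ell}Z$. Hence $p(\ell)=\ell^2P(\ell)/Z$ satisfies
$$
p(5\ell)\le C\big(\sqrt{p(\ell)}+1\big).
$$
By \eqref{basic}, $p\le1$ on $(0,1]$. Choose $A\ge1$ with $C(A+1)\le A^2$. By
induction, $p\le A^2$ on $(0,5^j]$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $C_*\ge64A^2$ with $C_*\Gamma(1/16)>1$, and put $\gamma=C_*\Gamma(\kappa)$.
If $\gamma>1$, then \eqref{ub} follows from Gronwall's inequality, since
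$e^\tau\le1+\sqrt\tau e^\tau$.

Otherwise $\kappa<1/16$. Let $\ell=\frac12\log(1/\kappa)$ and split the integral
in \eqref{energy} at $|\xi|=e^{-\ell}$. By Lemma \ref{low} and \eqref{basic},
$$
\kappa\int|\xi|\nu\,d\xi\le\kappa\Big(\frac Z\gamma\Big)^{1/2}P(\ell)^{1/2}
+\kappa e^\ell Z\le\Big(\frac{2A}{\sqrt{C_*}}+\sqrt\kappa\Big)Z\le\frac Z2 .
$$
Thus $Z\le6\|w_0\|^2$. Finally,
$\|w(T)-w_0\|\le\int_0^Te^{\gamma t}\|\mu(t)\|\,dt\le e^{\gamma T}\sqrt{TZ}$.
\end{proof}

\section{A growing mode of the linearized problem}
We now look for a travelling wave solution of \eqref{lin}. In this section the
label set is a finite union of circles $\R/2\pi\mathbb Z$, and $B$ is a
convolution operator with several channels.

\begin{prop}\label{mode}
Let $0<\kappa\le\frac12$. There are numbers $0<\omega\le\kappa$ and
$\gamma\ge c\,\Gamma(\kappa)$, a finite union of circles $Y$, a measurable
$d:Y\to[0,1]$, a real normal operator $B$ of finite rank on $L^2(Y)$, and a real
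$W\in H^1(Y)$, such that $\|B\|\le2$, $\kappa(B)\le\kappa/2$, $BW\ne0$, and
$$
w(y,t)=e^{\gamma t}W(y+\omega t)\quad\text{solves}\quad w_t=-d(y+\omega t)Bw .
$$
\end{prop}

For a large integer $n$ we set
$$
\omega=2^{-n},\qquad\vartheta=n^2\omega,\qquad\gamma=\vartheta\omega=\vartheta^2/n^2 .
$$
A further parameter $\rho\in[\omega,1]$ will be fixed in Section \ref{cascade}.
Until then, all constants are independent of $\rho$.

\subsection{Channels}
A \emph{channel} is a pair $(d,v)$ of real $2\pi$-periodic functions with
$0\le d\le1$ and $v\in H^1$. Put $\phi=dv$, and write
$\hat g_k=\frac1{2\pi}\int_0^{2\pi}g(x)e^{-ikx}dx$. To a channel we attach the
numbers
$$
e_0=\hat v_0^2,\quad F_0=-\frac{\hat v_0\hat\phi_0}\gamma,\qquad
e_k=k^2|\hat v_k|^2,\quad
F_k=-\frac{ik}\omega\,\hat v_k\overline{\hat\phi_k}\quad(k\ge1).
$$
For a finite family of channels these numbers are added. Multiplying every $v$ by
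$\sqrt s$ multiplies them by $s$. A family has \emph{degree} $K$ if every $v$ in
it is a trigonometric polynomial of degree at most $K$.

\begin{lem}\label{fit}
Consider a finite family of degree $K$ such that $F_k\ne0$ whenever $e_k\ne0$.
Let $Y$ consist of one circle for each channel, and regard $d$ and $v$ as
functions on $Y$. Then there are a real $W\in H^1(Y)$ and a real normal operator
$B$ of finite rank such that
$$
BW=v,\qquad\gamma W+\omega W'=-dv .
$$
The non-zero eigenvalues of $B$ are the numbers
\begin{equation}\label{eig}
\lambda_0=\frac{e_0}{F_0},\qquad
\lambda_k=\frac{e_k}{\overline{F_k}}\Big(1-\frac{i\vartheta}k\Big)\quad(k\ge1)
\end{equation}
with $e_k\ne0$, and their complex conjugates.
\end{lem}

\begin{proof}
Let $V_k$ and $\Phi_k$ be the vectors formed by the coefficients $\hat v_k$ and
$\hat\phi_k$ of all channels. Define $W$ by its coefficient vectors
$W_k=-\Phi_k/(\gamma+i\omega k)$. Then the differential equation holds, and
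$$
(W_0,V_0)=F_0,\qquad
(W_k,V_k)=\frac{\overline{F_k}}{k^2(1-i\vartheta/k)}\quad(k\ge1).
$$
For $k\in\mathbb Z$ with $V_k\ne0$, let $B$ act on the $k$-th coefficient vector
as the orthogonal projection onto $V_k$, multiplied by $|V_k|^2/(W_k,V_k)$. Let it
annihilate all other coefficient vectors. This operator has the stated
properties.
\end{proof}

It therefore suffices to find a family for which each $F_k$ is nearly real and at
least as large as $e_k$. We use two kinds of channels. Let $\delta_k$ denote the
$k$-th unit sequence. For $\zeta=(\zeta_l)_{l\ge1}$ put
$$
\|\zeta\|_*=\sum_{l\ge1}\frac{|\zeta_l|}{\epsilon_l},\qquad
\epsilon_l=\min(\rho,l\omega).
$$
We write $F=(F_l)_{l\ge1}$, and treat $F_0$ separately.

\subsection{Amplifiers}
The first kind of channel produces any prescribed value of $F_l$, at a cost
charged to the first harmonic.

\begin{lem}\label{amp}
For every complex sequence $\zeta$ supported in $\{1,\dots,K\}$ there is a finite
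family of degree $K$ with $F_0=0$, with $F_l=\zeta_l$ for $l\ge2$, and with
$$
|F_1-\zeta_1|\le20\,\omega\|\zeta\|_*,\qquad
\sum_{l\ge0}e_l\le37\rho^2\|\zeta\|_* .
$$
\end{lem}

\begin{proof}
For each $l\ge2$ with $\zeta_l\ne0$ take one channel
$$
d=\tfrac12\big(1+\cos(l+1)x\big),\qquad v=2\beta\cos x+2\re(\alpha e^{ilx}),
$$
with $\beta\ge0$ and $\alpha\in\mathbb C$. Only the indices $1$ and $l$ occur in
$v$. We have $\hat\phi_l=\frac12\alpha+\frac14\beta$ and
$\hat\phi_1=\frac12\beta+\frac14\bar\alpha$. Hence
$$
F_l=-\frac{il}\omega\Big(\frac{|\alpha|^2}2+\frac{\alpha\beta}4\Big),\qquad
F_1=-\frac i\omega\Big(\frac{\beta^2}2+\frac{\alpha\beta}4\Big).
$$
Put $s=(|\zeta_l|/\epsilon_l)^{1/2}$ and $|\alpha|=\epsilon_ls/l\le\omega s$.
Choose $\beta$ and $\arg\alpha$ such that
$\alpha\beta=4i\omega\zeta_l/l-2|\alpha|^2$. Then $F_l=\zeta_l$ and
$\beta\le4\omega s+2|\alpha|\le6\omega s$. It follows that
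$$
|F_1|\le20\,\omega s^2,\qquad e_1+e_l=\beta^2+\epsilon_l^2s^2\le37\rho^2s^2 .
$$
Sum over $l$, and note that $|\zeta_1|=\omega|\zeta_1|/\epsilon_1$.
\end{proof}

\subsection{Frequency doublers}
Amplifiers are expensive at low harmonics, since $\|\delta_l\|_*=1/(l\omega)$
there. The second kind of channel moves the problem up by one octave.

\begin{lem}\label{dbl}
There is an integer $K\ge2/\omega$ such that, for every integer
$1\le k<\rho/\omega$, some channel of degree $K$ satisfies
$$
\|F-\delta_k+\delta_{2k}\|_*\le\frac C\rho,\qquad
\sum_{l\ge0}e_l\le C\rho,\qquad |F_0|\le\frac1{2n}.
$$
\end{lem}

\begin{proof}
Let $\chi$ be the $2\pi$-periodic indicator function of $[0,\pi]$. The functions
$p=\chi\sin2x$ and $q=(1-\chi)\sin x$ are Lipschitz continuous, and
$$
p(x)+p(x+\pi)=\sin2x,\qquad q(x)-q(x+\pi)=\sin x .
$$
So $\hat p_j=0$ for even $j\ne\pm2$, and $\hat q_j=0$ for odd $j\ne\pm1$. Direct
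integration gives
$$
\hat p_1=\frac2{3\pi},\qquad\hat q_1=-\frac i4,\qquad
\hat p_2=-\frac i4,\qquad\hat q_2=\frac1{3\pi}.
$$
Thus $6\pi ij\,\hat q_j\overline{\hat p_j}$ equals $1$ for $j=1$, equals $-1$ for
$j=2$, and vanishes for $j\ge3$. Take
$$
d(x)=\chi(kx),\qquad
v(x)=\frac{\sqrt\rho}k\,q(kx)-\frac{6\pi\omega}{\sqrt\rho}\,p(kx).
$$
Then $\phi(x)=-6\pi\omega\rho^{-1/2}p(kx)$. Hence $F_0=0$, $F_l=0$ unless $k$
divides $l$, and
$$
F_{jk}=6\pi ij\,\hat q_j\overline{\hat p_j}
-36\pi^2i\,\frac{jk\omega}\rho\,|\hat p_j|^2\qquad(j\ge1).
$$
Since $k\omega<\rho$, we have $\epsilon_{jk}\ge k\omega$. Therefore
$$
\|F-\delta_k+\delta_{2k}\|_*\le\frac{36\pi^2}\rho\sum_{j\ge1}j|\hat p_j|^2
\le\frac C\rho,\qquad
\sum_{l\ge0}e_l\le C\Big(\rho+\frac{k^2\omega^2}\rho\Big)\le C\rho .
$$

Now keep $d$, and replace $v$ by its Fourier sum of order $K$. This does not
increase any $e_l$. As $K\to\infty$, the new $v$ converges in $H^1$ and the new
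$\phi$ converges in $L^2$. So the new $F_0$ tends to zero and, by the
Cauchy--Schwarz inequality, the new $F$ converges to the old one in $\ell^1$. It
also converges in $\|\cdot\|_*$, because $\epsilon_l\ge\omega$. There are finitely
many $k$, so one large $K$ serves for all of them.
\end{proof}

\subsection{The cascade}\label{cascade}
\begin{proof}[Proof of Proposition \ref{mode}]
{\bf Step 1.} Let $K$ be as in Lemma \ref{dbl}, and fix $1\le k\le K$. Let
$m\ge0$ be the least integer with $2^mk\omega\ge\rho$. Then $m\le n$ and
$2^mk\le K$. Take the doublers at $k,2k,\dots,2^{m-1}k$. Their sequences $F$
telescope, and their sum is $\delta_k-\zeta$, where $\zeta$ is supported in
$\{1,\dots,K\}$ and
$$
\|\zeta\|_*\le\|\delta_{2^mk}\|_*+Cm/\rho\le Cn/\rho .
$$
Add the amplifiers for $\zeta$. We obtain a family of degree $K$ whose numbers
satisfy
\begin{gather*}
F^{(k)}_l=\delta_{kl}\quad(l\ge2),\qquad
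|F^{(k)}_1-\delta_{k1}|\le C\omega n/\rho,\\
|F_0^{(k)}|\le\tfrac12,\qquad\sum_{l\ge0}e^{(k)}_l\le C_0n\rho,
\end{gather*}
with an absolute constant $C_0\ge1$. We now fix $\rho=1/(2C_0n)$, which is at
least $\omega$ for large $n$. Then the last sum is at most $\frac12$, and the
error in $F^{(k)}_1$ is at most $C\vartheta$.

{\bf Step 2.} The matrix $\mathcal E=(e_l^{(k)})_{1\le l,k\le K}$ has non-negative
entries and column sums at most $\frac12$. Hence
$s=\sum_{j\ge0}\mathcal E^j\delta_1$ satisfies
$$
s=\delta_1+\mathcal Es,\qquad s_k\ge0,\qquad\sum_ks_k\le2 .
$$
Take the union of the families from Step 1, after multiplying each $v$ in the
$k$-th family by $\sqrt{s_k}$. For this union $e_l=s_l-\delta_{l1}$ when
$1\le l\le K$. Consequently
\begin{equation}\label{bal}
F_l=e_l\quad(l\ge2),\qquad|F_1-1-e_1|\le C\vartheta .
\end{equation}
Moreover $e_0\le1$ and $|F_0|\le1$.

{\bf Step 3.} To correct the zero mode, add the channel
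$$
d=\tfrac12(1+\cos x),\qquad v=2\sqrt\gamma\,(6\cos x-1).
$$
Its only non-zero numbers are $e_0=4\gamma$, $F_0=4$, $e_1=36\gamma$ and
$F_1=-15i\vartheta$. So \eqref{bal} persists with a larger $C$, and for large $n$
we now have $0<e_0\le3\le F_0$. In particular $v\ne0$.

{\bf Step 4.} By \eqref{eig} and \eqref{bal}, there are absolute constants $n_0$
and $C_1\ge1$ such that, for $n\ge n_0$, Lemma \ref{fit} applies and all
eigenvalues satisfy $|\lambda|\le2$ and $|\im\lambda|\le C_1\vartheta\re\lambda$.
As $B$ is normal, $\|B\|\le2$ and $\kappa(B)\le C_1\vartheta$. The two equations
in Lemma \ref{fit} show that $w$ is a solution.

Let $n\ge n_0$ be the least integer with $C_1n^22^{-n}\le\kappa/2$. Then
$\omega\le\kappa$, $\vartheta\ge c\kappa$ and $n\le C\log(1/\kappa)$. Therefore
$\gamma=\vartheta^2/n^2\ge c\,\Gamma(\kappa)$.
\end{proof}

\section{Networks with exploding gradients}
It remains to produce the gates from a trajectory of \eqref{ode}. By rescaling
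time we may assume $L=1$. Let $\omega$ and $\gamma$ be as in
Proposition \ref{mode}, and put $T_0=2\pi/\omega$. All the networks below satisfy
$\|B\|\le5$ and $\|M(t,0)\|\ge c_\kappa e^{\gamma t/2}$, which implies
\eqref{lb}.

\subsection{Reduction to finite width}
For a bounded $T_0$-periodic matrix function $Q$, let $e^{T_0\,{\rm Fl}(Q)}$ be
the spectral radius of the period map of $\dot x=-Q(t)x$. The fundamental matrix
then has norm at least a positive multiple of $e^{t\,{\rm Fl}(Q)}$ for $t\ge0$.
Moreover, ${\rm Fl}$ is continuous along bounded weak-$*$ convergent sequences,
since the fundamental matrices then converge uniformly on $[0,T_0]$ by the
Arzel\`a--Ascoli theorem. For a vector function $U(t)$, let $D_U(t)$ be the
diagonal matrix with entries $\mathbf 1_{\{U_i(t)>0\}}$.

\begin{lem}\label{core}
There are a matrix $B_0$ with positive definite symmetric part, $\|B_0\|\le3$ and
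$\kappa(B_0)\le\kappa/2$, and a smooth $T_0$-periodic function $U^*$ whose
components have only simple zeros, such that ${\rm Fl}(D_{U^*}B_0)>\gamma/2$.
\end{lem}

\begin{proof}
The operator of Proposition \ref{mode} is normal and of finite rank. So
$B=S\tilde BS^\top$ with an $r\times r$ matrix $\tilde B$ and an isometry
$S:\R^r\to L^2(Y)$. Let $D(t)$ be multiplication by $d(\cdot+\omega t)$. Then
$S^\top w\ne0$ solves $\dot x=-S^\top DS\tilde Bx$, and it is multiplied by
$e^{\gamma T_0}$ in one period. Thus ${\rm Fl}(S^\top DS\tilde B)\ge\gamma$.

Divide $Y$ into $N$ equal arcs, and let $S_N$ be the natural isometry from $\R^N$
onto the step functions. Put
$$
G=S_N^\top S,\qquad B_N=S_N^\top BS_N=G\tilde BG^\top,\qquad D_N=S_N^\top DS_N .
$$
The matrix $D_N(t)$ is diagonal with entries in $[0,1]$. Also $\|B_N\|\le2$ and
$\kappa(B_N)\le\kappa/2$. As the partition is refined, $S_NS_N^\top S\to S$ in
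norm. So $G^\top G\to I$, and $G^\top D_NG\to S^\top DS$ uniformly in $t$. For
large $N$ the map $G^\top$ is onto, and it takes solutions of $\dot x=-D_NB_Nx$ to
solutions of $\dot x=-G^\top D_NG\tilde Bx$. Hence ${\rm Fl}(D_NB_N)>\gamma/2$ for
large $N$. The same holds with $B_0=B_N+\varepsilon I$ in place of $B_N$, for
small $\varepsilon>0$.

Finally, each entry of $D_N$ is a weak-$*$ limit of indicators of finite unions of
separated open arcs in $\R/T_0\mathbb Z$. A union with end points
$t_1,\dots,t_{2m}$ is the positivity set of one of the functions
$\pm\prod_j\sin(\omega(t-t_j)/2)$. These are $T_0$-periodic and have simple
zeros. The continuity of ${\rm Fl}$ now gives $U^*$.
\end{proof}

\subsection{General activations}
\begin{proof}[Proof of Theorem \ref{lower}(i)]
Choose points $s_0,s_1$ at which $\sigma$ is differentiable, with $\sigma'(s_0)$
close to $0$ and $\sigma'(s_1)$ close to $1$. Let $u_i(t)=s_1$ if $U_i^*(t)>0$,
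and $u_i(t)=s_0$ otherwise. By Lemma \ref{core} we can arrange that
${\rm Fl}({\rm diag}(\sigma'(u))B_0)>\gamma/2$. Put
$$
z(t)=\int_0^t\sigma(u(s))\,ds,\qquad a(t)=u(t)+B_0z(t).
$$
Then $z$ is a regular solution of \eqref{ode} with $B=B_0$, and
$\|M(t,0)\|\ge2c_\kappa e^{\gamma t/2}$ for some $c_\kappa>0$. If $\sigma$ is odd,
reverse the sign of $u$ in every second period. This leaves $\sigma'(u)$ unchanged
and makes $z$ and $a$ periodic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(ii)]
We generate the bias of part (i) by additional neurons. Consider the scalar
solutions of $\dot x=\sigma(-\lambda x)$ with $0<\lambda\le1$. As $x(0)\to0$,
$x(t)/x(0)$ tends to $e^{-\lambda\sigma'(0)t}$ uniformly on $[0,T]$. These
exponentials span a dense subspace of $L^1(0,T)$, as one sees by differentiating
in $\lambda$ and using the Weierstrass theorem. So $a$ can be approximated in
$L^1(0,T)$ by $-C_1x(t)$, where $C_1$ is a matrix and $x=(x_1,\dots,x_m)$ consists
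of such solutions, with parameters $\lambda_1,\dots,\lambda_m$. Consider the
network without bias and with matrix
$$
\begin{pmatrix}{\rm diag}(\lambda_j)&0\\ C_1&B_0\end{pmatrix},
$$
started at $(x(0),0)$. As the approximation improves, its second component
converges uniformly to $z$, and the corresponding arguments of $\sigma$ converge
to $u$ in $L^1(0,T)$. Since $\sigma'$ is bounded and continuous, the gates
converge in $L^1(0,T)$. So the lower right block of the Jacobian eventually has
norm at least $c_\kappa e^{\gamma t/2}$ on $[0,T]$.

Now give the cells within each block equal measure, those of the second block
being $\varepsilon^2$ times as large as those of the first. In an orthonormal
basis this replaces $C_1$ by $\varepsilon C_1$. For small $\varepsilon$ we get
$B_s>0$, $\kappa(B)\le\kappa$ and $\|B\|\le5$.
\end{proof}

\subsection{The ReLU activation}
For $\sigma(s)=s^+$ the gates depend only on signs. A decaying trajectory can
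therefore keep switching them for all time.

\begin{proof}[Proof of Theorem \ref{lower}(iii)]
All function spaces in this proof consist of $T_0$-periodic functions. Let
$$
(Rg)(t)=\int_0^\infty e^{-4s}g(t+s)\,ds .
$$
Then $R=(4-\partial_t)^{-1}$ is an isomorphism from $C^0$ onto $C^1$, and it has
norm $\frac14$ on $C^0$. If
\begin{equation}\label{fp}
\mathbf U=BR\mathbf U^+,
\end{equation}
then $z=-e^{-4t}R\mathbf U^+$ solves $\dot z=(-Bz)^+$, and
$-Bz=e^{-4t}\mathbf U$. We build $B$ and $\mathbf U$ from three blocks.

For $p\in C^1$ and a matrix $Q$ with $\|Q\|\le3$, the equation
\begin{equation}\label{forced}
U=p+QRU^+
\end{equation}
has a unique solution in $C^0$, by the contraction principle. The solution depends
continuously on $(p,Q)$ in $C^0$ and hence, by \eqref{forced}, in $C^1$.

{\bf Step 1.} The function $U^*$ solves \eqref{forced} with $Q=B_0$ and
$p=p^*:=U^*-B_0R(U^*)^+$. Consider the functions
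$(\cos(\omega t-\varphi)-\beta)^+$ with $|\beta|<1$. After normalization they are
the translates of an approximate identity as $\beta\to1$, so they span a dense
subspace of $C^0$. Thus $p^*$ can be approximated in $C^1$ by $C_2Rh^+$, where
$C_2$ is a matrix and $h$ has finitely many components
$h_j=\cos(\omega t-\varphi_j)-\beta_j$. For small $\delta>0$ define $h^\delta$
and $U$ by
$$
h^\delta=h+\delta R(h^\delta)^+,\qquad U=C_2R(h^\delta)^++B_0RU^+ .
$$
Choose first a good approximation and then a small $\delta$. Then $h^\delta$ is
$C^1$-close to $h$, and $U$ is $C^1$-close to $U^*$. So all their components have
only simple zeros, and ${\rm Fl}(D_UB_0)>\gamma/2$.

{\bf Step 2.} Let $o_j(t)=2+\cos(\omega t-2\pi j/3)>0$ for
$j\in\mathbb Z/3\mathbb Z$. Then $\dot o=-\Omega o$, where
$(\Omega x)_j=\omega(x_{j+1}-x_{j-1})/\sqrt3$. The matrix $\Omega$ is
skew-symmetric with norm $\omega$, and $o=(4I+\Omega)Ro^+$. The components of
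$Ro^+$ span $1$, $\cos\omega t$ and $\sin\omega t$. So $h=C_1Ro^+$ for some matrix
$C_1$.

{\bf Step 3.} For every $\varepsilon>0$, the pair
$$
B=\begin{pmatrix}4I+\Omega&0&0\\ \varepsilon C_1&\delta I&0\\
0&\varepsilon C_2&B_0\end{pmatrix},\qquad
\mathbf U=\begin{pmatrix}o\\ \varepsilon h^\delta\\ \varepsilon^2U\end{pmatrix}
$$
satisfies \eqref{fp}. The diagonal blocks have positive definite symmetric parts,
asymmetry at most $\kappa/2$, and norm less than $5$. For small $\varepsilon$ we
therefore have $B_s>0$, $\kappa(B)\le\kappa$ and $\|B\|\le5$. The solution $z$ is
regular. The lower right block of $M(t,0)$ is the fundamental matrix of
$\dot x=-D_UB_0x$. This proves \eqref{lb}, after decreasing $c_\kappa$ if
necessary.

Finally, as in \cite[Proposition 3.5]{LM}, every solution satisfies
$\frac12\frac d{dt}|u^+|^2=-(B_su^+,u^+)$ with $u=-Bz$. Since $B_s>0$, the
velocity $\dot z=u^+$ decays exponentially. Hence $z$ converges exponentially to a
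steady state.
\end{proof}

\section{Back propagation}
Consider the loss $J=\frac12\|f(T)-\tilde f\|^2$ along a regular solution. Its
gradient with respect to the bias is given by \cite[Proposition 4.1]{LM}:
$$
D_aJ(\cdot,s)=\sigma'(u(s))r(s),\qquad r(s)=M(T,s)^\top(f(T)-\tilde f).
$$
Theorem \ref{upper} bounds $M(T,s)$. In the other direction, the co-state equation
reads $r_s=B^\top D_aJ$, so that
$$
\|r(0)\|\le\|r(T)\|+\|B\|\sqrt T\,\|D_aJ\|_{L^2(Y\times(0,T))}.
$$
In a network of finite width we may choose $\tilde f$ such that $\|r(T)\|=1$ and
$\|r(0)\|=\|M(T,0)\|$. This proves the following.

\begin{prop}
(i) Under the assumptions of Theorem \ref{upper}, along every regular solution,
$$
\|D_aJ(\cdot,s)\|\le L\Big(1+\sqrt{6\tau}\,e^{C_*\Gamma(\kappa)\tau}\Big)
\|f(T)-\tilde f\|,\qquad\tau=L\|B\|(T-s).
$$
(ii) Consider the networks and solutions of Theorem \ref{lower}, and any $T>0$
(in case (ii) of that theorem, the prescribed $T$). There is a target with
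$\|f(T)-\tilde f\|=1$ such that
$$
\|D_aJ\|_{L^2(Y\times(0,T))}\ge
\frac{c_\kappa\exp\big(c_*\Gamma(\kappa)L\|B\|T\big)-1}{\|B\|\sqrt T}.
$$
\end{prop}

\end{document}
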